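# CONVEX LOWER BOUNDS FOR TWO-STAGE STOCHASTIC PROGRAMS FROM FIRST AND CROSS MOMENTS

Claude

*Autonomous unpublished manuscript*

This paper studies two-stage stochastic linear programs with fixed recourse whose constraint data and costs range over two polytopes, listed by their vertices, and have known first and cross moments. The tight lower bound of Edirisinghe and Ziemba need not be convex in the first stage decision, and their linear programming substitute is guaranteed to be tight only when the cost domain is a simplex. We construct an increasing sequence of linear programming bounds that use the same moments, dominate that substitute, and converge to the best closed convex bound. When the first stage set is bounded with radius $R$, the error of the $r$th bound is at most $\Lambda R/\sqrt r$, where $\Lambda$ bounds the slopes of the recourse function. For no $r$ can the factor $1/\sqrt r$ be lowered. Computing the tight bound on the optimal value exactly is NP-hard for every fixed rational cost domain other than a simplex. Under the exponential time hypothesis, the exponent in the running time of our scheme is essentially optimal.

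## 1. Introduction.

The expected recourse cost of a stochastic program is a multidimensional integral, and often only a few moments of the underlying distribution are available. Bounds built from those moments should be tight, so that no information is wasted. They should also be convex in the first stage decision, since they must be minimized globally before they bound the optimal value. This paper reconciles the two requirements for lower bounds based on first and cross moments.

The model is that of Edirisinghe and Ziemba (1994a):

$$Z^*:=\inf_{x\in X}\{c'x+\bar\phi(x)\},\qquad \bar\phi(x):=E[\phi(x,\xi,\eta)],\tag{1}$$

$$\phi(x,\xi,\eta):=\min_y\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}$$

Here $X$ consists of the $x\in\Re^n$ with $Ax=b$ and $x\ge0$ for which (2) is feasible for every $\xi\in\Xi$. Throughout, assume that:

(A1) $X\neq\varnothing$;

(A2) for each $\eta\in\Theta$, some $\pi$ satisfies $W'\pi\le q(\eta)$;

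(A3) $q$, $h$ and $T$ are affine;

(A4) $(\xi,\eta)$ takes values in $\Xi\times\Theta$, where $\Xi\subset\Re^K$ and $\Theta\subset\Re^L$ are polytopes with vertices $u^1,\dots,u^I$ and $v^1,\dots,v^J$.

For $x\in X$, the function $\phi(x,\cdot,\cdot)$ is a continuous *saddle function*, meaning convex in $\xi$ and concave in $\eta$; see Wets (1974). The moments $E\xi_k$, $E\eta_l$ and $E\xi_k\eta_l$ are known. Equivalently, $Ef$ is known for every *biaffine* $f$, that is, every linear combination of $1,\xi_k,\eta_l,\xi_k\eta_l$.

Edirisinghe and Ziemba (1994a, Theorem 2.12) determined the largest and smallest values of $\bar\phi(x)$ compatible with this information. The largest is convex polyhedral in $x$. The smallest, $\phi_L(x)$, need not be convex. Thus the best lower bound on $Z^*$ that the information permits,

$$Z_L^*:=\inf_{x\in X}\{c'x+\phi_L(x)\},$$

is a nonconvex program. They replaced $\phi_L$ by the weaker bound

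$$\tilde\phi_L(x):=\min_{y^j\ge0}\Big\{\sum_jq(v^j)'y^j:\ \sum_jf(v^j)Wy^j=E\big[f(\eta)(h(\xi)-T(\xi)x)\big],\ \ f=1,\eta_1,\dots,\eta_L\Big\},\tag{3}$$

and showed that nothing is lost when $\Theta$ is a simplex (their Propositions 4.2 and 4.3). For other domains, including rectangles, they gave no estimate of the loss.

Related work treats unbounded domains (Edirisinghe and Ziemba 1994b), adds second moments (Edirisinghe 1996), or uses simplices and their partitions (Frauendorfer 1992, Kuhn 2005). Maggioni and Spinelli (2027) survey the area. Jiang and Xie (2024) study joint minimization over decisions and distributions, and obtain NP-hardness results and mixed-integer formulations for other classes of distributions. We know of no earlier convex scheme shown to reach $Z_L^*$ on general polytopes.

In §2 we define linear programs with values $\psi_r(x)$ such that

$$\tilde\phi_L\le\psi_1\le\psi_2\le\dots\le\phi_C\le\phi_L\le\bar\phi\quad\text{on }X,$$

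where $\phi_C$ is the closed convex envelope of $\phi_L$. The main result, Theorem 2.4, shows that $\psi_r(x)\to\phi_C(x)$ at the rate $r^{-1/2}$ under (A1)–(A4) alone. For bounded $X$ the estimate is uniform, and its constant is exact (Theorem 2.7). In §3 we treat first moments alone and certain inequalities on higher moments, for bounded $X$. In §4 we obtain an additive approximation scheme for $Z_L^*$, again for bounded $X$, and prove the hardness results.

The construction multiplies constraints by variables and linearizes, as in Sherali and Adams (1990). The analysis conditions on successive copies of a random variable, an idea taken from Barak, Raghavendra and Steurer (2011) and Brandão and Harrow (2017). The closest results are those of Berta, Borderi, Fawzi and Scholz (2022) and Zeiss, Koßmann, Schwonnek and Plávala (2026). They obtain rates of order $r^{-1/2}$ for constrained bilinear or polynomial optimization over compact convex sets, with constants depending on those sets. Tawarmalani (2024) gives finite hierarchies for concavo-convex programs. Our objective is convex and nonsmooth in each of its two blocks of variables, and in general no finite linear program is exact (Theorem 4.2). The contributions here are the convergence to the entire envelope, the exact constant, and the accompanying hardness results.

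### 1.1. The moment problem and its convex envelope.

Put $B(\xi):=[\,h(\xi),\,-T(\xi)\,]$ and $\operatorname{pos}W:=\{Wy:y\ge0\}$. By (A1), the polyhedral cone

$$\mathscr K:=\{s=(t,z)\in\Re_+\times\Re^n_+:\ Az=tb,\ \ B(u^i)s\in\operatorname{pos}W\ \ \forall i\}$$

is the closure of the cone generated by $\{1\}\times X$. If $X$ is bounded, then $t>0$ on $\mathscr K\setminus\{0\}$.

By (A2) and linear programming duality, there are finite sets $D_j\subset\{\pi:W'\pi\le q(v^j)\}$ with

$$g_j(\zeta):=\min\{q(v^j)'y:Wy=\zeta,\ y\ge0\}=\max_{\pi\in D_j}\pi'\zeta,\qquad \zeta\in\operatorname{pos}W.$$

Fix such sets. For $s\in\mathscr K$ and a probability vector $\rho=(\rho_{ij})$, let

$$F(s,\rho):=\sum_jg_j\Big(\sum_i\rho_{ij}B(u^i)s\Big).$$

This function is continuous, and positively homogeneous in $s$.

Let $P_\rho$ put mass $p_j:=\sum_i\rho_{ij}$ at the point $(\sum_i\rho_{ij}u^i/p_j,\ v^j)$ whenever $p_j>0$. Then $F((1,x),\rho)$ is the expectation of $\phi(x,\cdot,\cdot)$ under $P_\rho$. Let $\mathscr C$ be the polytope of probability vectors $\rho$ satisfying

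$$\sum_{i,j}\rho_{ij}f(u^i,v^j)=Ef\quad\text{for all biaffine }f.$$

These are exactly the $\rho$ for which $P_\rho$ has the given moments. The next statement is the lower bounding half of the theorem of Edirisinghe and Ziemba, in the form needed below.

**PROPOSITION 1.1.** *For every distribution $P$ on $\Xi\times\Theta$ there is a $\rho$ such that $\int f\,dP_\rho\le\int f\,dP$ for all continuous saddle functions $f$. Consequently,*

$$\phi_L(x)=\min_{\rho\in\mathscr C}F((1,x),\rho).\tag{4}$$

PROOF. Choose measurable convex weights with $\xi=\sum_i\lambda_i(\xi)u^i$ and $\eta=\sum_j\mu_j(\eta)v^j$, and set $\rho_{ij}:=\int\lambda_i\mu_j\,dP$. Concavity in $\eta$, followed by Jensen's inequality in $\xi$, gives

$$\int f\,dP\ge\sum_j\int\mu_j(\eta)f(\xi,v^j)\,dP\ge\int f\,dP_\rho.$$

Equality holds for biaffine $f$. Thus $\rho\in\mathscr C$ whenever $P$ has the given moments, and (4) follows. □

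Define $\phi_C$ on $X$ as the supremum of the affine functions that minorize $\phi_L$ on $X$. It is the largest closed convex function that bounds $\bar\phi$ from below for every distribution with the given moments. When $Z_L^*$ is finite, $Z_L^*-c'x$ is one of these minorants. Hence

$$\inf_{x\in X}\{c'x+\phi_C(x)\}=Z_L^*,\tag{5}$$

an identity that is trivial when $Z_L^*=-\infty$.

## 2. Convex bounds for the expectation of the recourse function.

The nonconvexity in (4) comes from the products of $\rho$ and $x$. We replace them, together with products of higher order, by new variables.

### 2.1. Linear programs using first and cross moments.

Call a pair $a=(i,j)$ a *letter*. A *word* $\alpha=a_1\cdots a_r$ has length $|\alpha|=r$, and $\beta a$ denotes the word $\beta$ followed by the letter $a$. The variable $s_\alpha$ below stands for $\rho_{a_1}\cdots\rho_{a_r}(1,x)$.

For $r\ge1$ define

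$$\psi_r(x):=\min_{s,y}\ \sum_{|\beta|=r-1}\sum_jq(v^j)'y_{\beta,j}\tag{6}$$

subject to the following constraints, for all words with $|\alpha|=r$ and $|\beta|=r-1$:

$$s_\alpha\in\mathscr K,\qquad\sum_{|\alpha|=r}s_\alpha=(1,x);\tag{7}$$

$$\sum_{i,j}f(u^i,v^j)\,s_{\beta(i,j)}=(Ef)\sum_{i,j}s_{\beta(i,j)},\qquad f\in\{\xi_k,\ \eta_l,\ \xi_k\eta_l\};\tag{8}$$

$$Wy_{\beta,j}=\sum_iB(u^i)s_{\beta(i,j)},\qquad y_{\beta,j}\ge0,\qquad j=1,\dots,J;\tag{9}$$

$$s_\alpha\text{ and }y_{\beta,j}\text{ do not depend on the order of the letters in }\alpha\text{ and }\beta.\tag{10}$$

The distribution enters only through the first and cross moments in (8). By linearity, (8) holds for every biaffine $f$.

**PROPOSITION 2.1.** *The function $\psi_r$ is finite and convex polyhedral on $X$, and $\psi_r\le\phi_C$.*

PROOF. Let $x\in X$ and $\rho\in\mathscr C$, and let $y^j$ attain the $j$th term of $F((1,x),\rho)$. Write $\rho_\alpha:=\rho_{a_1}\cdots\rho_{a_r}$. Then $s_\alpha:=\rho_\alpha(1,x)$ and $y_{\beta,j}:=\rho_\beta y^j$ are feasible, with cost $F((1,x),\rho)$. Hence $\psi_r\le\phi_L$.

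Every feasible solution has $0\le s_\alpha\le(1,x)$, and $q(v^j)'y_{\beta,j}\ge\pi'Wy_{\beta,j}$ for $\pi\in D_j$. By (9), the cost is therefore bounded below. Since $x$ occurs only in the right-hand side of a linear program, $\psi_r$ is convex polyhedral. It is thus a maximum of affine minorants of $\phi_L$. □

Given a feasible solution, define the variables for shorter words recursively by

$$s_\gamma:=\sum_as_{\gamma a},\qquad y_{\gamma,j}:=\sum_ay_{\gamma a,j}.\tag{11}$$

**PROPOSITION 2.2.** *For $1\le m\le r$, the variables (11) are feasible for the program defining $\psi_m(x)$, and their cost equals that of the original solution. Moreover, $\tilde\phi_L\le\psi_1\le\psi_2\le\cdots$ on $X$.*

PROOF. Let $r\ge2$ and $|\gamma|=r-2$. Sum (8) and (9) over the words $\beta=\gamma a'$. By (10),

$$\sum_{a'}s_{\gamma a'a}=\sum_{a'}s_{\gamma aa'}=s_{\gamma a},$$

so the sums are (8) and (9) at level $r-1$. Conditions (7) and (10) and the cost are also preserved. Induction gives the first assertion and the monotonicity.

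Now let $r=1$, so that $\beta$ is the empty word. If $f$ is affine in $\eta$, the entries of $f(\eta)B(\xi)$ are biaffine. Thus (7)–(9) give

$$\sum_jf(v^j)Wy_{\beta,j}=\sum_{i,j}f(v^j)B(u^i)s_{(i,j)}=E[f(\eta)B(\xi)]\,(1,x).$$

These are the constraints of (3), so $\tilde\phi_L\le\psi_1$. □

### 2.2. Convergence to the best convex bound.

With $\|\cdot\|$ denoting the Euclidean norm, put

$$\Gamma:=\max_{i,j}\max_{\pi\in D_j}\|B(u^i)'\pi\|,\qquad\Lambda_0:=\max_{i,j}\max_{\pi\in D_j}\|T(u^i)'\pi\|.$$

Thus $\Lambda_0$ bounds the slopes of the usual optimality cuts. More generally, let $\Lambda$ be any number with the following property: for every choice of $\pi^j\in D_j$, $j=1,\dots,J$, some affine map $\pi(\eta)$ satisfies

$$\|T(u^i)'(\pi^j-\pi(v^j))\|\le\Lambda\qquad\forall i,j.\tag{12}$$

One may always take $\Lambda=\Lambda_0$. If $\Theta$ is a simplex, interpolation allows $\Lambda=0$.

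When $X$ is bounded, let $R$ be the radius of a Euclidean ball containing $X$. Only the components of $x$ that occur in $T(\xi)x$ are counted in this radius, so slack variables do not affect it.

The key step converts a solution of (6) into a mixture of decisions, each paired with a distribution having exactly the given moments.

**LEMMA 2.3.** *Let $\nu$ be a linear functional that is positive on $\mathscr K\setminus\{0\}$. Let $|s|$ be the Euclidean norm of a fixed subset of the components of $s$. Suppose that:*

*(a) there is a point $s^\circ$ with $|s-s^\circ|\le R_\nu$ whenever $s\in\mathscr K$ and $\nu(s)=1$;*

*(b) for every choice of $\pi^j\in D_j$, some affine map $\pi(\eta)$ satisfies $(\pi^j-\pi(v^j))'B(u^i)d\le\Lambda_\nu|d|$ for all $i,j$ and all $d$ with $\nu(d)=0$, where $\Lambda_\nu\ge 0$.*

*Then for each $x\in X$ there are finitely many pairs $(s_\beta,\rho^\beta)\in\mathscr K\times\mathscr C$ with*

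$$\sum_\beta s_\beta=(1,x),\qquad\sum_\beta F(s_\beta,\rho^\beta)\le\psi_r(x)+\frac{\nu(1,x)\Lambda_\nu R_\nu}{\sqrt r}.\tag{13}$$

PROOF. Take an optimal solution of (6) and extend it by (11). For each word $\gamma$ of length at most $r$, write $s_\gamma=w_\gamma\hat s_\gamma$, where $w_\gamma:=\nu(s_\gamma)$, $\hat s_\gamma\in\mathscr K$ and $\nu(\hat s_\gamma)=1$. If $s_\gamma=0$, any such $\hat s_\gamma$ will do. Then

$$\sum_aw_{\beta a}=w_\beta,\qquad\sum_aw_{\beta a}\hat s_{\beta a}=w_\beta\hat s_\beta,\tag{14}$$

and the weights of the words of any one length sum to $\nu(1,x)$.

*Choice of a length.* For $0\le m\le r$ let $V_m:=\sum_{|\gamma|=m}w_\gamma|\hat s_\gamma-s^\circ|^2$. By (a), $0\le V_m\le\nu(1,x)R_\nu^2$. Expanding squares and using (14),

$$V_m-V_{m-1}=\sum_{|\beta|=m-1}\sum_aw_{\beta a}|\hat s_{\beta a}-\hat s_\beta|^2.$$

One of these $r$ increments is at most $\nu(1,x)R_\nu^2/r$. Fix the corresponding $m$. The Cauchy–Schwarz inequality gives

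$$\sum_{|\beta|=m-1}\sum_aw_{\beta a}|\hat s_{\beta a}-\hat s_\beta|\le\frac{\nu(1,x)R_\nu}{\sqrt r}.\tag{15}$$

By Proposition 2.2, constraints (8) and (9) hold for the words $\beta$ of length $m-1$, and the cost at that level is $\psi_r(x)$.

*Construction of the distributions.* Fix such a word $\beta$ with $w_\beta>0$, and put

$$\rho^\beta_a:=w_{\beta a}/w_\beta,\qquad d_a:=\hat s_\beta-\hat s_{\beta a}.$$

Applying $\nu$ to (8) shows that $\rho^\beta\in\mathscr C$. This fact and (8) itself give, for every biaffine $f$,

$$\sum_{i,j}w_{\beta(i,j)}f(u^i,v^j)\,d_{(i,j)}=(Ef)s_\beta-(Ef)s_\beta=0.\tag{16}$$

*Comparison of costs.* Choose $\pi^j\in D_j$ attaining the $j$th term of $F(s_\beta,\rho^\beta)$, so that

$$F(s_\beta,\rho^\beta)=\sum_{i,j}w_{\beta(i,j)}(\pi^j)'B(u^i)\hat s_\beta.$$

Dual feasibility of the $\pi^j$ and (9) give

$$\sum_jq(v^j)'y_{\beta,j}\ge\sum_{i,j}w_{\beta(i,j)}(\pi^j)'B(u^i)\hat s_{\beta(i,j)}.$$

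Let $\pi(\eta)$ be the map supplied by (b). The entries of $\pi(\eta)'B(\xi)$ are biaffine, so by (16) we may replace $\pi^j$ by $\pi^j-\pi(v^j)$ in the difference of the two right-hand sides. Since $\nu(d_a)=0$,

$$F(s_\beta,\rho^\beta)-\sum_jq(v^j)'y_{\beta,j}\le\sum_{i,j}w_{\beta(i,j)}(\pi^j-\pi(v^j))'B(u^i)d_{(i,j)}\le\Lambda_\nu\sum_aw_{\beta a}|d_a|.$$

If $w_\beta=0$, then every $s_{\beta a}$ vanishes. In that case $Wy_{\beta,j}=0$, so $q(v^j)'y_{\beta,j}\ge0$ by (A2), and the word may be discarded. Summing over the remaining words and using (15) proves (13). □

**THEOREM 2.4.** *Assume (A1)–(A4). For every $r\ge1$ and $x\in X$,*

$$0\le\phi_C(x)-\psi_r(x)\le\frac{\Gamma\,(1+\|x\|_1)}{\sqrt r}.\tag{17}$$

*If $X$ is bounded, then also*

$$0\le\phi_C(x)-\psi_r(x)\le\frac{\Lambda R}{\sqrt r}.\tag{18}$$

PROOF. The left inequalities are in Proposition 2.1. Write an arbitrary affine minorant of $\phi_L$ as $\ell(1,\cdot)$, with $\ell$ linear. By (4), $\ell(s)\le F(s,\rho)$ for all $s\in\{1\}\times X$ and $\rho\in\mathscr C$. Homogeneity and continuity extend this to all $s\in\mathscr K$. For the pairs in (13), therefore,

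$$\ell(1,x)=\sum_\beta\ell(s_\beta)\le\sum_\beta F(s_\beta,\rho^\beta).$$

Taking the supremum over $\ell$ gives $\phi_C(x)\le\psi_r(x)+\nu(1,x)\Lambda_\nu R_\nu/\sqrt r$.

For (17), let $\nu(s)$ be the sum of the components of $s$, and use the full Euclidean norm. Since $\mathscr K$ lies in the nonnegative orthant, (a) holds with $s^\circ=0$ and $R_\nu=1$. Condition (b) holds with $\pi(\eta)\equiv0$ and $\Lambda_\nu=\Gamma$.

For (18), let $\nu(t,z)=t$, and let $|\cdot|$ count the components used in defining $R$. Then (a) holds with $R_\nu=R$. If $\nu(d)=0$, then $d=(0,z)$ and $B(u^i)d=-T(u^i)z$. Hence (12) gives (b) with $\Lambda_\nu=\Lambda$. □

No interiority condition on the moments is needed. The dimensions and the numbers of vertices affect (18) only through $\Lambda$ and $R$.

### 2.3. Sharpness of the estimate.

We first record two constructions, which are used again in §4. In them $X$ may be any nonempty polytope. A translation and slack variables bring it to the form $Ax=b$, $x\ge0$ without affecting the bounds, $\Lambda_0$ or $R$.

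**LEMMA 2.5.** *Let $X$, $\Xi$, $\Theta$ be polytopes. For each $j$, let $f_j=\max_tf_{jt}$ be a maximum of finitely many affine functions of $(x,\xi)$. There is a recourse problem satisfying (A1)–(A4), with deterministic $T$, such that $\phi(x,\xi,v^j)=f_j(x,\xi)$ on $X\times\Xi$ and $\Lambda_0=\max_{j,t}\|\nabla_xf_{jt}\|$.*

PROOF. Since $v^j$ is a vertex, there is an affine function $H_j$ that equals $1$ at $v^j$ and is nonpositive at the other vertices. Let $N$ bound all the $f_{jt}$ from above on $X\times\Xi$, and take

$$\phi(x,\xi,\eta):=\min_{y\ge0}\Big\{Ny_0-\sum_jH_j(\eta)y_j:\ y_0=1,\ \ y_j+y_{jt}=N-f_{jt}(x,\xi)\ \ \forall j,t\Big\}.$$

The feasible set is nonempty and bounded on $X\times\Xi$, which gives (A1) and (A2). Here $\operatorname{pos}W$ is the nonnegative orthant, and $g_j(\zeta)=N\zeta_0-\min_t\zeta_{jt}$. The vectors $Ne_0-e_{jt}$, with $e$ denoting unit vectors, are dual feasible at $v^j$ and can serve as $D_j$. Both assertions follow. □

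**LEMMA 2.6.** *Let $X$ be a polytope, and let $O_1,\dots,O_G$ be nonempty sets of at most $2^d$ affine functions of $x$. There is a program in which $\Xi$ is a point, $\Theta=[0,1]^G\times[-1,1]^{d+1}$, and*

$$\phi_L(x)=\frac1G\sum_{l=1}^G\min_{o\in O_l}o(x).$$

*Its constant $\Lambda_0$ is the largest norm of a gradient of the given functions.*

PROOF. Each vertex of $\Theta$ can be written uniquely as $v=(\chi,\tau,\tau\sigma)$, with $\chi\in\{0,1\}^G$, $\tau\in\{\pm1\}$ and $\sigma\in\{\pm1\}^d$. Enumerate $O_l$, with repetitions if needed, as $\{o_{l,\sigma}\}$. Let $N$ bound all these functions from above on $X$. Apply Lemma 2.5 with

$$f_v:=o_{l,\sigma}\ \text{ if }\chi=e_l,\qquad f_v:=N\sum_l\chi_l\ \text{ if }\chi\text{ is not a unit vector}.$$

Prescribe the mean $1/G$ for each of the first $G$ components of $\eta$, and the mean $0$ for the others.

At every vertex, $f_v(x)\ge\sum_l\chi_l\min_{o\in O_l}o(x)$. Averaging over $\rho\in\mathscr C$ gives the inequality "$\ge$". For the converse, choose $\sigma^l$ minimizing $o_{l,\sigma}(x)$, and put mass $1/(2G)$ on each of $(e_l,1,\sigma^l)$ and $(e_l,-1,-\sigma^l)$. □

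**THEOREM 2.7.** *For every $r\ge1$ and $\theta<1$, there is a program with $X$ bounded, $\Xi$ a point, $\Theta$ a box, $\Lambda=\Lambda_0=1$ and $R=\sqrt r$, in which*

$$\min_X\phi_C-\min_X\psi_r>\theta\,\frac{\Lambda R}{\sqrt r}.$$

*In particular, the factor $1/\sqrt r$ in (18) cannot be replaced by a smaller number.*

PROOF. Take $X=\{x\in\Re^G:\|x\|_\infty\le1,\ \|x\|_1\le r\}$. Since $\|x\|^2\le\|x\|_\infty\|x\|_1$, we may take $R=\sqrt r$. Use Lemma 2.6 with $d=1$ and $o_{l,\sigma}(x)=-\sigma x_l$. Then $\Lambda_0=1$ and $\phi_L(x)=-\|x\|_1/G$, so $\phi_C\ge-r/G$ on $X$. It suffices to prove $\psi_r(0)\le-1$ and take $G$ large.

Draw signs $\sigma_1,\dots,\sigma_G$, signs $\tau_1,\dots,\tau_r$ and indices $l_1,\dots,l_r\in\{1,\dots,G\}$, all uniformly and independently. Since $I=1$, letters are vertices of $\Theta$. Form the random word $\alpha$ with letters $a_t=(e_{l_t},\tau_t,\tau_t\sigma_{l_t})$, and put

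$$x(\alpha):=\sum_{l\in\{l_1,\dots,l_r\}}\sigma_le_l,\qquad s_\alpha:=\Pr(\alpha)\,(1,x(\alpha)).$$

Repeated indices are counted once, and words of probability zero receive $s_\alpha=0$. The point $x(\alpha)$ lies in $X$, is determined by $\alpha$, and has mean zero. Neither it nor $\Pr(\alpha)$ depends on the order of the letters. Thus (7) holds and $s_\alpha$ is symmetric.

To verify (8), condition on $\beta=a_1\cdots a_{r-1}$. The last two coordinates of $a_r$ contain the factor $\tau_r$. This factor has mean zero and is independent of $(\beta,\sigma_{l_r},x(\alpha))$, so both sides of (8) vanish for these coordinates.

For the first $G$ coordinates, note that $l_r$ is uniform given $\beta$, and that a sign not revealed by $\beta$ has conditional mean zero. Hence

$$E[x(\alpha)\mid\beta,l_r]=\sum_{l\in\{l_1,\dots,l_{r-1}\}}\sigma_le_l$$

does not depend on $l_r$. This gives (8) for these coordinates as well.

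Finally, let $y_{\beta,j}$ be $\Pr(\beta j)$ times an optimal recourse decision at $(x(\beta j),v^j)$, chosen as a function of that pair. Then (9) and (10) hold, and the cost is $E[-\sigma_{l_r}x_{l_r}(\alpha)]=-1$. □

## 3. First moment bounds and moment inequalities.

The method also applies to other information. Suppose that we know only that $Ef\le0$ for every $f$ in a family $\mathscr F$ of continuous saddle functions. This covers first moments alone, and interval estimates of first and cross moments. It also covers the semidefinite inequalities $E[\xi\xi']\preceq Q_1$ and $E[\eta\eta']\succeq Q_2$.

Let $\mathscr C_{\mathscr F}$ be the set of probability vectors $\rho$ with $\int f\,dP_\rho\le0$ for all $f\in\mathscr F$. Write $s_\alpha=(t_\alpha,z_\alpha)$. Define $\psi_r^{\mathscr F}$ by (6), with (8) replaced by

$$(t_{\beta a})_a\in\{w\rho:\ w\ge0,\ \rho\in\mathscr C_{\mathscr F}\},\qquad|\beta|=r-1.\tag{19}$$

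**THEOREM 3.1.** *Let $X$ be bounded, and suppose that some distribution on $\Xi\times\Theta$ satisfies the given inequalities. The tight lower bound on $\bar\phi(x)$ is $\min_{\rho\in\mathscr C_{\mathscr F}}F((1,x),\rho)$. The functions $\psi_r^{\mathscr F}$ are convex and increase to the closed convex envelope of that bound, with error at most $\Lambda_0R/\sqrt r$ on $X$.*

PROOF. Proposition 1.1 replaces any admissible distribution by an admissible $P_\rho$ of no greater expected cost. This proves the first assertion.

The map $\rho\mapsto\int f\,dP_\rho$ is a sum of perspectives of continuous convex functions on $\Xi$, so it is continuous and convex. Hence $\mathscr C_{\mathscr F}$ is compact and convex, and the set in (19) is a closed convex cone.

After eliminating $y$, the program minimizes a continuous convex function of $(s_\alpha)$ over a compact convex set, subject to a linear equation in $x$. Thus $\psi_r^{\mathscr F}$ is closed and convex. The product solutions in the proof of Proposition 2.1 show that it minorizes the tight bound.

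Condition (19) is preserved by the summation in the proof of Proposition 2.2, which gives monotonicity.

Finally, in Lemma 2.3 take $\nu(t,z)=t$ and $\pi(\eta)\equiv0$. Then (16) is not needed. The only remaining use of (8) was to show $\rho^\beta\in\mathscr C$, and (19) gives $\rho^\beta\in\mathscr C_{\mathscr F}$ instead. The proof of (18) therefore applies with $\Lambda_0$ in place of $\Lambda$. □

## 4. Application to the stochastic program.

Treating $x$ as a variable in (6) gives the single linear program

$$Z_r:=\inf_{x\in X}\{c'x+\psi_r(x)\}.$$

In statements about running time, the data are rational and $S$ denotes their encoding length, including the two lists of vertices.

**THEOREM 4.1.** *We have $Z_1\le Z_2\le\dots\le Z_L^*\le Z^*$.*

*(i) If $X$ is bounded, then $Z_L^*-Z_r\le\Lambda R/\sqrt r$. For $0<\varepsilon\le1$, a lower bound on $Z^*$ within $\varepsilon\Lambda R$ of $Z_L^*$ can be computed in time $S^{O(1/\varepsilon^2)}$. For fixed $I$ and $J$, the time is polynomial in $S$ and $1/\varepsilon$.*

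*(ii) If $c'x+\phi_L(x)\ge\kappa(1+\|x\|_1)-\gamma$ on $X$ for some $\kappa>0$ and $\gamma$, then $Z_L^*-Z_r\le\Gamma(Z_L^*+\gamma)/(\kappa\sqrt r)$ whenever $r\ge\Gamma^2/\kappa^2$.*

PROOF. The chain of inequalities and the estimate in (i) follow from (5), Proposition 2.2 and Theorem 2.4.

By (10), words may be replaced by multisets of letters, with multinomial coefficients in (6) and (7). The number of distinct vectors $s_\alpha$ is

$$\binom{IJ+r-1}{r}\le\min\{(IJ)^r,\ (r+1)^{IJ}\},$$

and there are at most $J$ times as many vectors $y_{\beta,j}$. Membership in $\mathscr K$ is described by polynomially many linear constraints in auxiliary variables. Taking $r=\lceil\varepsilon^{-2}\rceil$ gives the running times.

In (ii), the assumed minorant is affine because $x\ge0$, so it also minorizes $c'x+\phi_C(x)$. Put $\theta:=\Gamma/(\kappa\sqrt r)\le1$. Then (17) and (5) give

$$c'x+\psi_r(x)\ge(1-\theta)\big(c'x+\phi_C(x)\big)-\theta\gamma\ge(1-\theta)Z_L^*-\theta\gamma.\qquad\square$$

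If $\Theta$ is a simplex, then $\tilde\phi_L=\phi_L$ by Edirisinghe and Ziemba (1994a, Proposition 4.3), and one linear program gives $Z_L^*$ exactly. We next show that this fails for every other domain.

We use the theorem of Matsui (1996): it is NP-hard to decide whether $\min x_1x_2\le\theta$, given a rational $\theta>0$ and a rational polyhedron on which $x_1,x_2>0$. The polyhedron may be assumed bounded. Indeed, neither coordinate decreases along a recession direction, so intersecting with a box of polynomial encoding length preserves the minimum.

**THEOREM 4.2.** *Fix a polytope $\Theta$ that is not a simplex, and let $\Xi=[0,1]$. Among programs with these domains, bounded $X$ and deterministic $T$:*

*(i) there is one in which $\phi_L$ is not convex;*

*(ii) there is one in which $\phi_C$ is not polyhedral;*

*(iii) if $\Theta$ is rational, deciding whether $Z_L^*\le0$ is NP-hard.*

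PROOF. Number the vertices so that $v^1$ lies in the affine hull of $v^2,\dots,v^J$, and let $\eta^\circ$ be the average of $v^2,\dots,v^J$. Over all convex representations of $\eta^\circ$, the weight of $v^1$ fills an interval $[0,\bar p]$. Here $\bar p>0$ by the affine dependence, and $\bar p<1$ because $v^1$ is a vertex.

For $0<\delta<\bar p$, prescribe the moments of the distribution with mass $\delta$ at $(1,v^1)$ and mass $1-\delta$ at $(0,\eta^\circ)$. With $u^1=0$ and $u^2=1$, the equations of $\mathscr C$ become

$$\sum_j\rho_{2j}(1,v^j)=\delta(1,v^1),\qquad\sum_j\rho_{1j}(1,v^j)=(1-\delta)(1,\eta^\circ).$$

The first forces $\rho_{21}=\delta$. Hence $p:=\rho_{11}+\rho_{21}$ ranges over $[\delta,\ \delta+(1-\delta)\bar p]$, which contains $[\delta,\bar p]$.

Let $X$ be any polytope on which $\delta/\bar p\le x_1\le1$, and let $\sigma=\pm1$. Apply Lemma 2.5 with $f_j=0$ for $j\ge2$ and

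$$f_1(x,\xi)=\sigma+\delta^{-1}\max\{0,\ \sigma(\xi-x_1)\}.$$

Put $p^*:=\delta/x_1\in[\delta,\bar p]$. Since $x_1/\delta\ge1$,

$$F((1,x),\rho)=p\,f_1(x,\delta/p)=\sigma p+\frac{x_1}{\delta}\max\{0,\ \sigma(p^*-p)\}\ge\sigma p^*,$$

with equality at $p=p^*$. Therefore

$$\phi_L(x)=\sigma\delta/x_1.$$

On $X=[\delta/\bar p,1]$, the choices $\sigma=-1$ and $\sigma=1$ prove (i) and (ii), respectively.

For (iii), let $X$ and $\theta$ be an instance of Matsui's problem. Rescale $x_1$ and $\theta$ so that $x_1\le1$ on $X$. Take $\delta=\tfrac12\bar p\min_Xx_1$, $\sigma=-1$ and $c'x=\delta x_2/\theta$. Then

$$Z_L^*=\delta\min_{x\in X}\Big(\frac{x_2}{\theta}-\frac1{x_1}\Big),$$

which is nonpositive exactly when $\min_Xx_1x_2\le\theta$. The construction takes polynomial time. □

When the domains vary, the exponent $1/\varepsilon^2$ in Theorem 4.1 is also essentially necessary. A *binary constraint system* has $m$ variables over an alphabet $\Sigma$, and each constraint lists the allowed pairs of values of two distinct variables.

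Guruswami, Lin, Ren, Sun and Wu (2024, Theorems 1.2 and 4.1) prove the following under the exponential time hypothesis. There is a constant $\gamma>0$ such that, for every $\delta>0$ and computable $f$, no algorithm running in time $f(m)|\Sigma|^{O(m^{1-\delta})}$ distinguishes satisfiable systems with $O(m)$ constraints from those in which every assignment violates more than a fraction $\gamma$ of the constraints.

**THEOREM 4.3.** *Assume the exponential time hypothesis. Let $0<\delta<2$ and let $f$ be computable. No algorithm, given a program with bounded $X$, valid constants $\Lambda\ge\Lambda_0$ and $R$, and a rational $\varepsilon>0$, approximates $Z_L^*$ within $\varepsilon\Lambda R$ in time $f(1/\varepsilon)\,S^{O(1/\varepsilon^{2-\delta})}$. This holds even if $\Xi$ is a point and $\Theta$ is a box.*

PROOF. Given a system with $G=O(m)$ constraints, let $c=0$ and

$$X=\Big\{x\ge0:\ \sum_{a\in\Sigma}x_{pa}=1,\ \ p=1,\dots,m\Big\}.$$

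If constraint $l$ concerns the variables $p$ and $p'$, let $O_l$ consist of the constant $1$ and the functions $2-x_{pa}-x_{p'a'}$ for its allowed pairs $(a,a')$. Apply Lemma 2.6 with the least possible $d$.

The resulting $\phi_L$ is concave, so it is minimized at a vertex of $X$. The vertices are the assignments, and at each of them $\phi_L$ equals the fraction of violated constraints. Thus $Z_L^*=0$ for a satisfiable system, and $Z_L^*>\gamma$ in the other case. We may assume that $\gamma$ is rational.

Take $\Lambda=2$, $R=\lceil\sqrt m\rceil$ and $\varepsilon=\gamma/(6R)$. Then $\varepsilon\Lambda R=\gamma/3$, so the approximation distinguishes the two cases.

The box has $2^{O(m)}|\Sigma|^2$ vertices. The program therefore has length $S\le2^{O(m)}|\Sigma|^{O(1)}$, and can be written down in time of the same form. Since $1/\varepsilon=O(\sqrt m)$, the total time would be $\tilde f(m)|\Sigma|^{O(m^{1-\delta/2})}$ for a computable $\tilde f$. This contradicts the cited theorem. □

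Even the first of the new bounds can improve greatly on (3).

**EXAMPLE 4.4.** Let $X=[0,1]^L$ and $c=0$. Let $\xi$ be constant, and let $\eta$ have mean zero on $\Theta=\{\eta:\|\eta\|_1\le1\}$. Take

$$\phi(x,\eta)=\min\{\eta'(y^+-y^-):\ y^++y^-=x,\ \ y^\pm\ge0\}=-\sum_l|\eta_l|x_l.$$

The vertices of $\Theta$ are $\pm e_l$, and (4) gives $\phi_L(x)=-\max_lx_l$. Hence $Z_L^*=-1$.

In (3), assign $y^++y^-=\tfrac12x_le_l$ to each of the vertices $\pm e_l$, using the component whose cost is $-1$. This is feasible and costs $-\sum_lx_l$. No solution costs less, since all cost coefficients are at least $-1$ and the variables sum to $\sum_lx_l$. The bound on $Z^*$ obtained from (3) is therefore $-L$.

In (6) with $r=1$, the vertex $\pm e_l$ carries a vector $(t,z)$ with $0\le z_l\le t$, and its cost is at least $-z_l\ge-t$. The weights $t$ sum to one, so $Z_1\ge-1$. Thus $Z_1=Z_L^*$, while (3) falls short by $L-1$.

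## 5. Concluding remarks.

On arbitrary polytopal domains, linear programs that use only first and cross moments approach the best closed convex lower bound on the expected recourse cost. When $X$ is bounded, or the growth condition of Theorem 4.1(ii) holds, their optimal values approach the tight bound $Z_L^*$. Simplices are exactly the cost domains for which the tight bound is always convex polyhedral.

The guarantees are additive, and the programs grow quickly with $r$. Theorems 4.2 and 4.3 show that, under standard complexity assumptions, a general method can be neither exact in polynomial time nor much faster in its dependence on the accuracy. Like the upper bound of Edirisinghe and Ziemba, the programs also require the vertices of the domains to be listed. We have not tested them computationally. It would be useful to know whether the words in (6) can be generated selectively, for example by extending only those that contribute most to (15).
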